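\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Rbar}{\overline{R}}
\newcommand{\Risk}{\mathfrak{R}_N}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\err}{\operatorname{err}}

\begin{document}
\title{Policy Learning with Arbitrarily Many New Treatments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A decision maker has experimental data on $J_0$ values of a treatment and may assign any of $J$ values, with the effects of the new ones bounded by shape restrictions. For fixed $J$, Higbee (2025) shows that the empirical minimax regret policy has excess maximum regret $O(N^{-1/2}\vee\rho_N^{-1})$, where $\rho_N^{-1}$ is the first-stage error. I prove a finite-sample version that holds for every $J$, including a continuum, and determine its dependence on $J$. Under range, monotonicity, Lipschitz and convexity restrictions, the rate holds with a constant free of $J$. Under a bound on the $k$th derivative, $k\ge2$, the first-stage term becomes
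\[
\min_{0\le j\le q}\big(J^{(k-1)j}/\rho_N\big)^{k^{j-q}},\qquad q=J_0-k .
\]
Lower bounds over all decision rules show that neither bound can be improved in general. With a continuum of treatments that extends beyond the experimental range, the minimax rate under the derivative bound is $N^{-1/(2k^q)}$, even with a single binary covariate.
\end{abstract}

\section{Introduction}

An experiment can try only a handful of prices, doses or subsidies, while the decision maker who reads its results can often pick any number in an interval. What does this freedom cost statistically? Higbee (2025) bounds the effects of untried treatments by shape restrictions and selects a policy by minimizing estimated maximum regret. His main theorem states that the maximum regret of this policy exceeds the best attainable value by $O(N^{-1/2}\vee\rho_N^{-1})$, where $\rho_N^{-1}$ is the error in estimating the conditional means of the experimental arms. The number $J$ of treatments is fixed in that theorem. The constant depends on $J$ in an unspecified way, which he interprets as a cost of offering many new treatments. In this paper I compute that cost.

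I first prove a finite-sample bound for the same estimator that applies to any set of real treatments and any convex shape restriction. It implies Higbee's theorem. It involves two features of the problem: how much the regret score varies across treatments, and how sensitive it is to the experimental means. I then evaluate both for the two main kinds of shape restriction.

If the response is bounded and is restricted by any combination of monotonicity, a Lipschitz condition, and convexity or concavity, new treatments have no effect on the rate. Excess regret is at most a constant times $\sqrt{V/N}+\rho_N^{-1}$, where $V$ measures the complexity of the policy class. The same constant serves for every grid of treatments and for the continuum.

If instead the $k$th derivative of the response is bounded, the answer is different. The first-stage error passes through the map
\[
x\mapsto\min\{J^{k-1}x,\ x^{1/k}\}
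\]
once for each experimental arm in excess of $k$. For fixed $J$ the constant multiplying $\rho_N^{-1}$ is therefore of order $J^{(k-1)(J_0-k)}$. Once $J$ reaches order $\rho_N^{1/k}$, further treatments add nothing, and the first-stage term is $\rho_N^{-1/k^{J_0-k}}$.

These rates are not artifacts of the estimator. I prove matching lower bounds for all decision rules, in experiments with binary outcomes and equal, known assignment probabilities. In particular, debiasing cannot improve the first-stage term without further assumptions. Under the derivative bound the match holds for every $J$ when some new treatment lies outside the experimental range. When none does, the map is applied one time fewer in the continuum, and on coarse grids a gap remains in the power of $J$.

Finally, I apply the results to Higbee's model of electricity connection subsidies in Kenya. His guarantee for fifteen prices extends to a continuum of prices at the same rate, and that rate is optimal under the stated assumptions.

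\subsection{Related literature}

The decision problem and the estimator are those of Higbee (2025), who builds on Manski (2004, 2007) and Kitagawa and Tetenov (2018). Manski (2025) studies the choice of untested doses in the population. Policy learning with many or continuous treatments is studied under point identification by Zhou, Athey and Wager (2023) and Ai, Fang and Xie (2024). Zhang, Zeng, Zhan and Zhang (2026) learn continuous policies from a discrete experiment, using a model of the response in place of bounds. My condition on the policy class is the weak VC-major property of Baraud (2016), and the empirical process argument that uses it is standard. The work on that side lies in showing that the regret score is regular in the treatment even when the response may jump.

D'Adamo (2023) and Ben-Michael (2025) obtain faster first-stage rates for partially identified policy learning by debiasing, under margin conditions. The first considers a binary treatment, and the second holds the size of the conditional linear program fixed. I impose no margin condition and let the size of the program grow without limit. Recent work on estimated linear programs obtains uniform guarantees by assuming that the constraints are well conditioned (Voronin, 2025; Budanova and Mbakop, 2026). Here the conditioning is derived from the shape restriction, and under derivative bounds it deteriorates with $J$. My lower bounds for a given first-stage accuracy follow the structure-agnostic approach of Balakrishnan, Kennedy and Wasserman (2023).

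Sharp bounds on a function, given finitely many of its values and a bound on its $k$th derivative, go back to Gaffney and Powell (1976) and Micchelli, Rivlin and Winograd (1976). I need the stability of such bounds in the given values. My argument adapts facial reduction (Borwein and Wolkowicz, 1981), and the repeated roots are analogous to those in the error bounds of Sturm (2000) for semidefinite programs. To my knowledge the modulus obtained here, which is uniform over data and grids and is attained, is new.

Section \ref{sec:decision} sets up the problem and Section \ref{sec:estimation} recalls the estimator. Section \ref{sec:convergence} states the results and Section \ref{sec:application} applies them. Proofs and extensions are in the appendices.

\section{Population decision problem}\label{sec:decision}

\subsection{General framework}

The data are covariates $X$, a treatment $D$ in $\D_0=\{a_1<\dots<a_{J_0}\}$, and an outcome $Y=Y(D)$. I call the $a_i$ arms. A policy $\pi\in\Pi$ maps covariates to a set $\D\subset\R$ that contains the arms and has $J\le\infty$ elements. Write $m_P(d,x)=\E_P[Y(d)\mid X=x]$. A response $m:\D\to\R$ yields mean utility
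\[
v_m(d,x)=b(d,x)m(d)-c(d,x),
\]
where $b$ and $c$ are known.

The shape restriction is a convex set $\mathcal S$ of functions on $\D$. Let $Fm=(m(a_1),\dots,m(a_{J_0}))$, so that $m_{0,P}(x)=Fm_P(\cdot,x)$ is the vector of identified means. These are assumed bounded, and I normalize the bound to one. The possible values of this vector and the corresponding identified sets are
\[
\W=F\mathcal S\cap[-1,1]^{J_0},\qquad \M(w)=\{m\in\mathcal S:Fm=w\}.
\]
Throughout, $\|\cdot\|$ is the supremum norm. The regret score and the maximum regret of a policy are
\[
\Gamma(d,x,w)=\sup_{m\in\M(w)}\ \sup_{e\in\D}\ [v_m(e,x)-v_m(d,x)],\qquad
\Rbar_P(\pi)=\E_P\,\Gamma(\pi(X),X,m_{0,P}(X)).
\]
For finite $J$ this is Higbee's criterion. As in his proof, $\Gamma$ is taken to be bounded, which is automatic under the restrictions of Section \ref{sec:shape}. All suprema are taken to be measurable. A data-dependent policy $\tilde\pi\in\Pi$ is judged by its excess regret
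\[
\mathcal E_P(\tilde\pi)=\E_P[\Rbar_P(\tilde\pi)]-\inf_{\pi\in\Pi}\Rbar_P(\pi).
\]

Two quantities govern the results. First, the score has \emph{variation at most $L$} if there is a nondecreasing $\Lambda:\D\to[0,L]$ with
\begin{equation}\label{eq:variation}
|\Gamma(d,x,w)-\Gamma(d',x,w)|\le|\Lambda(d)-\Lambda(d')|\qquad\text{for all }d,d',x,w .
\end{equation}
Second, call a function $G=\Gamma(d,x,\cdot)-\Gamma(d',x,\cdot)$ on $\W$ a \emph{contrast}, and let
\[
\omega(\epsilon)=\sup\{|G(w)-G(w')|:\ G\text{ a contrast},\ w,w'\in\W,\ \|w-w'\|\le\epsilon\}.
\]
Since $\W$ is convex, subdividing a segment gives
\begin{equation}\label{eq:subadd}
\omega(t)\le(1+t/\epsilon)\,\omega(\epsilon)\qquad(t\ge0,\ \epsilon>0).
\end{equation}

\subsection{Imposing shape restrictions}\label{sec:shape}

To study the effect of adding treatments, I fix the experiment and refine a grid.

\begin{assumption}\label{as:design}
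$T$ is a positive integer and the arms are integers in $[0,T]$. Either $\D=[0,T]\cap h\mathbb Z$ with $1/h$ a positive integer, or $\D=[0,T]$, in which case $h=0$. The functions $b$ and $c$ are bounded in absolute value by one and are $1$-Lipschitz in $d$.
\end{assumption}

Thus $J=T/h+1$. Rational arms and other bounds on $b$ and $c$ are covered by a change of units. I consider two kinds of shape restriction.

\begin{assumption}[Low-order restrictions]\label{as:low}
$\mathcal S$ consists of the restrictions to $\D$ of all functions $[0,T]\to[\underline y,\overline y]\subset[-1,1]$ that satisfy a given subset of the following: monotone in a given direction; $M$-Lipschitz; one of convex or concave.
\end{assumption}

\begin{assumption}[Smoothness of order $k$]\label{as:smooth}
For some $M>0$ and integer $2\le k\le J_0$, $\mathcal S=\{m:|\partial_h^km|\le M\}$. Here $\partial_hm(d)=[m(d+h)-m(d)]/h$ if $h>0$. If $h=0$, the condition means that $m^{(k-1)}$ is $M$-Lipschitz.
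\end{assumption}

On a grid, both are systems of linear inequalities of the kind Higbee considers. Under Assumption \ref{as:smooth}, put
\[
q=J_0-k,\qquad \phi(x)=\min\{x/h^{k-1},\ x^{1/k}\},
\]
with $\phi(x)=x^{1/k}$ if $h=0$. Let $\phi^j$ be the $j$-fold composition, with $\phi^0$ the identity. The function $\phi$ is increasing and concave, and $x\le\phi(x)\le1$ on $[0,1]$. Multiplying by $h^{1-k}$ before taking a root gives a smaller value than multiplying afterwards, so for $h>0$
\begin{equation}\label{eq:closed}
\phi^q(\epsilon)=\min_{0\le j\le q}\big(h^{-(k-1)j}\epsilon\big)^{k^{j-q}} .
\end{equation}
Whenever $h^k\le\epsilon\le1$, including $h=0$, we have $\phi^q(\epsilon)=\epsilon^{1/k^q}$.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $T$, $\D_0$, $k$ and $M$. In particular these constants never depend on $J$.

\section{Estimation}\label{sec:estimation}

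The estimator is Higbee's. Given a sample $\{(D_i,X_i,Y_i)\}_{i=1}^N$ and a first-stage estimate $\hat m_0$ with values in $\W$, let
\[
\hat\pi\in\arg\min_{\pi\in\Pi}\Rbar_N(\pi),\qquad
\Rbar_N(\pi)=\frac1N\sum_{i=1}^N\Gamma(\pi(X_i),X_i,\hat m_0(X_i)).
\]
An estimate outside $\W$ can be moved to a nearest point of $\W$, which at most doubles its error. I assume that the minimum over $\Pi$ is attained. An approximate minimizer adds its optimization error to each upper bound below. No sample splitting or tuning to $J$ is needed.

For finite $J$, Higbee's linear and integer programs compute $\hat\pi$. Under Assumption \ref{as:low}, linear interpolation preserves the restrictions. Hence for each pair $(d,e)$ the supremum over $m$ is a linear program in the values of $m$ on $\D_0\cup\{0,T,d,e\}$, whatever the size of $\D$.

\section{Regret convergence}\label{sec:convergence}

I use three assumptions, which concern a class $\mathcal P$ of distributions and the policy class.

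\begin{assumption}\label{as:dgp}
Under each $P\in\mathcal P$ the observations are i.i.d., $D\perp Y(d)\mid X$ for all $d$, and almost surely $m_P(\cdot,X)\in\mathcal S$ and $m_{0,P}(X)\in\W$.
\end{assumption}

\begin{assumption}\label{as:first}
The estimate $\hat m_0$ takes values in $\W$ and, for some $\rho_N\ge1$,
\[
\sup_{P\in\mathcal P}\E_P\Big[\frac1N\sum_{i=1}^N\|\hat m_0(X_i)-m_{0,P}(X_i)\|\Big]\le\rho_N^{-1}.
\]
\end{assumption}

\begin{assumption}\label{as:policy}
For some integer $V\ge1$ and each half-line $U=(t,\infty)$ or $[t,\infty)$, the class $\{\pi^{-1}(U):\pi\in\Pi\}$ has VC dimension at most $V$.
\end{assumption}

Higbee bounds the VC dimension of the sets $\pi^{-1}(\{d\})$ instead. For fixed $J$ the two conditions are equivalent up to the value of $V$, because finite unions and differences preserve the VC property. As $J$ grows, his version cannot yield a bound free of $J$ (see the end of Appendix \ref{app:reductions}). Assumption \ref{as:policy} holds with $V=\dim X+1$ for all eligibility score rules $\pi(x)=g(x'\beta)$ with $g$ nondecreasing, however many cutoffs $g$ has.

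\begin{theorem}\label{thm:upper}
Let Assumptions \ref{as:dgp}--\ref{as:policy} hold.
\begin{enumerate}
\item[(i)] For any $\D$ and any convex $\mathcal S$, if the score has variation at most $L$, then for a universal constant $C_0$,
\[
\sup_{P\in\mathcal P}\mathcal E_P(\hat\pi)\le C_0L\sqrt{V/N}+2\,\omega(\rho_N^{-1}).
\]
\item[(ii)] Under Assumptions \ref{as:design} and \ref{as:low}, for every $J\le\infty$,
\[
\sup_{P\in\mathcal P}\mathcal E_P(\hat\pi)\lesssim\sqrt{V/N}+\rho_N^{-1}.
\]
\item[(iii)] Under Assumptions \ref{as:design} and \ref{as:smooth}, for every $J\le\infty$,
\[
\sup_{P\in\mathcal P}\mathcal E_P(\hat\pi)\lesssim\sqrt{V/N}+\phi^q(\rho_N^{-1}).
\]
\end{enumerate}
\end{theorem}

Part (i) contains Higbee's theorem. With $J$ treatments $d_1<\dots<d_J$, condition \eqref{eq:variation} holds with $\Lambda(d_j)=j\sup\Gamma$. By Hoffman (1952), the distance from a point to a nonempty polyhedron is at most its constraint violation times a constant that depends only on the constraint matrix. So $\omega(\epsilon)=O(\epsilon)$ when $\mathcal S$ is a polyhedron and $b$ is bounded.

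The constant in this last step matters. Higbee's proof gives a Lipschitz constant that involves $b$ and $F$ but not the shape restriction. His rate is correct by Hoffman's bound, but that constant is not valid in general. Lemma \ref{lem:cascade} shows that the true constant can be of order $J^{(k-1)q}$.

To state lower bounds, call $P$ a \emph{simple experiment} if $X\in[0,1]$, $D$ is uniform on the arms and independent of $X$ and the potential outcomes, and $Y\in\{-1,1\}$. For a given utility define
\[
\Risk=\sup_{\Pi,\,\mathcal P}\ \inf_{\tilde\pi}\ \sup_{P\in\mathcal P}\mathcal E_P(\tilde\pi).
\]
Here $\Pi$ satisfies Assumption \ref{as:policy}, and $\mathcal P$ is a class of simple experiments that satisfies Assumption \ref{as:dgp} and, for some $\hat m_0$, Assumption \ref{as:first}. The infimum is over all possibly randomized rules with values in $\Pi$, which may use knowledge of $\mathcal P$. No guarantee based on these assumptions can be smaller than $\Risk$. Let $\nu$ be the supremum of $|G(w)+G(w')-2G(\tfrac{w+w'}2)|$ over contrasts $G$ and $w,w'\in\W$. It is zero only if all contrasts are affine.

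\begin{theorem}\label{thm:lower}
Let $V\le N$ and $\rho_N\ge1$.
\begin{enumerate}
\item[(i)] For any $\D$ and any convex $\mathcal S$, suppose that $b$ and $c$ do not depend on $x$, that $\W$ contains a closed ball of radius $r_0>0$, and that $\nu>0$. Then
\[
\Risk\ge\frac{r_0\,\nu}{32(\nu+\omega(2))}\ \omega(\rho_N^{-1}).
\]
\item[(ii)] In the pricing model of Section \ref{sec:application}, which satisfies Assumptions \ref{as:design} and \ref{as:low}, $\Risk\asymp\sqrt{V/N}+\rho_N^{-1}$ for every $J\le\infty$.
\item[(iii)] Let Assumptions \ref{as:design} and \ref{as:smooth} hold, with $MT^k\le1/2$ and $(a_1,a_{J_0})\ne(0,T)$. Then for every $J\le\infty$,
\[
\sup_{b,c}\Risk\asymp\sqrt{V/N}+\phi^q(\rho_N^{-1}),
\]
where the supremum is over utilities that satisfy Assumption \ref{as:design}.
\end{enumerate}
\end{theorem}

The condition $MT^k\le1/2$ lets the derivative bound bind at responses that are means of a binary outcome. The least favorable class in Theorem \ref{thm:lower} may vary with $N$. The slow rate also occurs in one fixed problem with finitely many identified parameters.

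\begin{corollary}\label{cor:fixed}
In the setting of Theorem \ref{thm:lower}(iii), let $\mathcal P$ consist of all simple experiments satisfying Assumption \ref{as:dgp} in which $X$ is uniform on $\{0,1\}$. There are a utility and a class of two policies, neither depending on $N$, for which
\[
\inf_{\tilde\pi}\sup_{P\in\mathcal P}\mathcal E_P(\tilde\pi)\asymp\phi^q(N^{-1/2}).
\]
For a continuum of treatments this rate is $N^{-1/(2k^q)}$.
\end{corollary}

The intuition is easiest for $k=2$ and $h=0$. Three means on a parabola of curvature $M$ determine the response between them. If one is perturbed by $\epsilon$, the curvature can be relaxed on an interval of length $\sqrt\epsilon$ just before the third arm, which changes the slope there by $\sqrt\epsilon$. Suppose that the fourth mean forces curvature $-M$ over the next gap. The change in slope acts on that constraint as a perturbation of size $\sqrt\epsilon$, so the slope at the fourth arm can change by $\epsilon^{1/4}$, and so on.

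This does not make additional arms harmful: they lower the benchmark $\inf_\pi\Rbar_P(\pi)$ while making it harder to attain. The slow rate also requires means near the boundary of $\W$ (Proposition \ref{prop:slack}).

The proof of Theorem \ref{thm:upper} starts from the same kind of decomposition as Higbee's. Let $\tilde R_N$ be $\Rbar_N$ with $m_{0,P}$ in place of $\hat m_0$. Since $\Rbar_N(\hat\pi)\le\Rbar_N(\pi)$ for every $\pi\in\Pi$,
\begin{equation}\label{eq:decomp}
\Rbar_P(\hat\pi)-\Rbar_P(\pi)\le\sup_{\Pi}(\Rbar_P-\tilde R_N)+(\tilde R_N-\Rbar_P)(\pi)
+\frac1N\sum_{i=1}^N\big[G_i(m_{0,P}(X_i))-G_i(\hat m_0(X_i))\big],
\end{equation}
where $G_i=\Gamma(\hat\pi(X_i),X_i,\cdot)-\Gamma(\pi(X_i),X_i,\cdot)$. The second term has mean zero. Two lemmas control the first.

\begin{lemma}\label{lem:ep}
Under Assumptions \ref{as:dgp} and \ref{as:policy}, if the score has variation at most $L$, then $\E_P\sup_\Pi(\Rbar_P-\tilde R_N)\le C_0L\sqrt{V/N}$.
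\end{lemma}

\begin{lemma}\label{lem:variation}
Under Assumption \ref{as:design} and either Assumption \ref{as:low} or \ref{as:smooth}, the score has variation at most $L$ for some $L\lesssim1$.
\end{lemma}

The last term depends on how far the identified set can move. The following lemma is the main step.

\begin{lemma}\label{lem:stable}
Let Assumption \ref{as:design} hold, and let $w,w'\in\W$ with $\|w-w'\|\le\epsilon\le1$. For any $m\in\M(w)$ and $d,e\in\D$, there is $\tilde m\in\M(w')$ such that, at both $d$ and $e$,
\[
|\tilde m-m|\le(1+2T)\epsilon\ \text{ under Assumption \ref{as:low}},\qquad
|\tilde m-m|\lesssim\phi^q(\epsilon)\ \text{ under Assumption \ref{as:smooth}}.
\]
\end{lemma}

\section{Application to rural electrification}\label{sec:application}

Higbee applies his method to the experiment of Lee, Miguel and Wolfram (2020), which offered grid connections at four prices. I do not reanalyze the data, but record what the results imply for this design.

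In units of 5,000 shillings, the arms are $\{0,3,5,7\}$ and $T=7$. Demand is nonincreasing and convex with values in $[0,1]$. His baseline utility is, up to scale, $b(d,x)=d/7$ and $c=0$. This is the pricing model of Theorem \ref{thm:lower}(ii). His policies are eligibility score rules in two covariates, so $V=3$, and his three price grids have $h=1$, $1/2$ and $1/5$.

Theorem \ref{thm:upper}(ii) bounds excess regret by $C(N^{-1/2}+\rho_N^{-1})$, with a single constant $C$ for these grids, every other $h$, and unrestricted prices in $[0,7]$. In the last case the price is an arbitrary nondecreasing function of the score.

Suppose instead that the analyst assumes only a bound on the second derivative of demand, small enough for Theorem \ref{thm:lower}(iii) to apply. Then $q=2$. With a continuum of prices in $[0,7]$, the worst-case first-stage term over utilities is of exact order $\rho_N^{-1/2}$, by Proposition \ref{prop:within}. If prices in $[0,8]$ are allowed, it is of exact order $\rho_N^{-1/4}$. With a parametric first stage these rates are $N^{-1/4}$ and $N^{-1/8}$, against $N^{-1/2}$ under convexity.

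\section{Conclusion}

The statistical cost of new treatments is determined by the shape restriction. Under low-order restrictions, the empirical minimax regret policy keeps its fixed-$J$ rate for any number of treatments. Under a derivative bound, the cost grows polynomially in $J$ until it reaches a slower continuum rate, and no decision rule avoids it. I have held the experiment fixed, so the dependence of the constants on $J_0$ is left open. So is the explicit form of $\omega$ when a derivative bound is combined with low-order restrictions, although part (i) of each theorem applies to that case.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Ai, C., Y. Fang and H. Xie (2024). Data-driven policy learning for continuous treatments. arXiv:2402.02535.

Balakrishnan, S., E. H. Kennedy and L. Wasserman (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

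Baraud, Y. (2016). Bounding the expectation of the supremum of an empirical process over a (weak) VC-major class. \emph{Electronic Journal of Statistics} 10.

Ben-Michael, E. (2025). Partial identification via conditional linear programs: estimation and policy learning. arXiv:2506.12215.

de Boor, C. (2005). Divided differences. \emph{Surveys in Approximation Theory} 1.

Borwein, J. M. and H. Wolkowicz (1981). Regularizing the abstract convex program. \emph{Journal of Mathematical Analysis and Applications} 83.

Budanova, S. and E. Mbakop (2026). Inference on linear programs via feasibility testing. arXiv:2610.25453.

D'Adamo, R. (2023). Orthogonal policy learning under ambiguity. arXiv:2111.10904.

Gaffney, P. W. and M. J. D. Powell (1976). Optimal interpolation. In \emph{Numerical Analysis}, Lecture Notes in Mathematics 506. Springer.

Higbee, S. D. (2025). Policy learning with new treatments. arXiv:2210.04703, version of July 2025.

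Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. \emph{Journal of Research of the National Bureau of Standards} 49.

Kitagawa, T. and A. Tetenov (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. \emph{Econometrica} 86.

Lee, K., E. Miguel and C. Wolfram (2020). Experimental evidence on the economics of rural electrification. \emph{Journal of Political Economy} 128.

Manski, C. F. (2004). Statistical treatment rules for heterogeneous populations. \emph{Econometrica} 72.

Manski, C. F. (2007). Minimax-regret treatment choice with missing outcome data. \emph{Journal of Econometrics} 139.

Manski, C. F. (2025). Using limited trial evidence to credibly choose treatment dosage when efficacy and adverse effects weakly increase with dose. \emph{Epidemiology} 36.

Micchelli, C. A., T. J. Rivlin and S. Winograd (1976). The optimal recovery of smooth functions. \emph{Numerische Mathematik} 26.

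Schrijver, A. (1986). \emph{Theory of Linear and Integer Programming}. Wiley.

Shalev-Shwartz, S. and S. Ben-David (2014). \emph{Understanding Machine Learning}. Cambridge University Press.

Sturm, J. F. (2000). Error bounds for linear matrix inequalities. \emph{SIAM Journal on Optimization} 10.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

van der Vaart, A. W. and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Voronin, A. (2025). The linear programming approach to partially identified models. arXiv:2503.14940.

Zhang, Z., Z. Zeng, R. Zhan and D. Zhang (2026). Personalized policy learning through discrete experimentation: theory and empirical evidence. arXiv:2602.05099.

Zhou, Z., S. Athey and S. Wager (2023). Offline multi-action policy learning: generalization and optimization. \emph{Operations Research} 71.

\endgroup

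\appendix

\section{Proof of Theorem \ref{thm:upper}}

\subsection{Intermediate results}\label{app:intermediate}

I use the following known results, in which $\xi_1,\dots,\xi_N$ are independent random signs.
\begin{enumerate}
\item[(F1)] For a bounded class of functions and i.i.d.\ $X_i$, $\E\sup_f\sum_i[\E f(X)-f(X_i)]\le2\E\sup_f\sum_i\xi_if(X_i)$. For a class of sets of VC dimension at most $V$, $\E\sup_A\sum_i\xi_i\1[X_i\in A]\le C\sqrt{VN}$ with $C$ universal (van der Vaart and Wellner, 1996, Sections 2.2, 2.3 and 2.6).
\item[(F2)] If each $\psi_i$ is $1$-Lipschitz and $A\subset\R^N$, then $\E\sup_{y\in A}\sum_i\xi_i\psi_i(y_i)\le\E\sup_{y\in A}\sum_i\xi_iy_i$ (Shalev-Shwartz and Ben-David, 2014, Lemma 26.9).
\item[(F3)] If no nontrivial nonnegative combination of finitely many linear functionals vanishes, some vector makes all of them positive (Gordan's theorem). A nonempty polyhedron contains the nonempty affine space obtained by setting to equality some subsystem of its constraints, of the same rank as the whole system (Schrijver, 1986, Sections 7.8 and 8.5).
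\end{enumerate}

For the rest of this subsection let Assumptions \ref{as:design} and \ref{as:smooth} hold, and write $n=J_0$. Integrals in $t$ are over $[0,T)\cap\D$, with respect to Lebesgue measure if $h=0$ and $h$ times counting measure if $h>0$. Intervals are intersected with this set, and null sets are ignored. Define
\[
Q(y)=\frac1{(k-1)!}\prod_{j=1}^{k-1}(y-jh),\qquad \kappa(y)=Q(y)\1[y>0],\qquad \K f(d)=\int\kappa(d-t)f(t).
\]
On differences of treatments, $\kappa$ is nonnegative, nondecreasing, zero for $y<kh$, and Lipschitz with constant $\lesssim1$. If $h>0$, then $\kappa(ih)=h^{k-1}\binom{i-1}{k-1}$ for integers $i\ge1$, so these values of $\kappa$ lie in $h^{k-1}\mathbb Z$.

By Taylor's formula when $h=0$ and Pascal's rule when $h>0$, $\partial_h^k\K f=f$. Therefore
\[
\mathcal S=\{p+\K f:\ p\text{ a polynomial of degree}<k,\ |f|\le M\}.
\]
The coefficients of such a $p$ are controlled by its values at $k$ arms. It follows that all members of all $\M(w)$, $w\in\W$, are bounded by some $B\lesssim1$ and are $B$-Lipschitz. It also follows that for any function $g$ on $\D$,
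\begin{equation}\label{eq:lagrange}
\|g\|\lesssim\|Fg\|+\inf_{\deg p<k}\|g-p\| .
\end{equation}

Let $\Z=\{z\in\R^n:\sum_iz_ia_i^j=0\text{ for }0\le j<k\}$, a space of dimension $q$. For $z\in\Z$ set $s_z(t)=\sum_iz_i\kappa(a_i-t)$. Then
\begin{equation}\label{eq:moments}
F(p+\K f)=w\text{ for some $p$ of degree}<k\iff\int s_zf=z\cdot w\text{ for all }z\in\Z .
\end{equation}
The function $s_z$ vanishes outside $[a_1,a_n)$. On the \emph{gap} $I_l=[a_l,a_{l+1})$ it is the polynomial
\begin{equation}\label{eq:piece}
\sum_{j=0}^{k-1}(A_lz)_j\frac{Q^{(j)}(-t)}{j!},\qquad (A_lz)_j=\sum_{i>l}z_ia_i^j .
\end{equation}
The matrices $A_l$ have integer entries and do not depend on $h$. The polynomials $Q^{(j)}$ have distinct degrees, bounded coefficients, and leading coefficients free of $h$. So the largest coefficient of \eqref{eq:piece} in absolute value is $\asymp\|A_lz\|$.

For a set $H$ of gaps, let $\rk H$ be the rank of $z\mapsto(A_lz)_{l\in H}$ on $\Z$, and let $|z|_H=\max_{l\in H}\|A_lz\|$. Both are zero if $H$ is empty. For a function $r$, let $r_H$ equal $r$ on the gaps in $H$ and zero elsewhere, and put
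\[
\mu_l=\int_{I_l}|r|,\qquad \err(r)=\sup_{z\in\Z,\ \|z\|\le1}\Big|\int s_zr\Big| .
\]
Call gap $l$ \emph{heavy} if $\mu_l>8kMh$. Call $r$ \emph{reduced} if every bounded function $\theta\ge0$ with $\err(\theta r)=0$ has $\theta r=0$. A reduced function vanishes outside $[a_1,a_n)$, and each $r_H$ is again reduced.

\begin{lemma}\label{lem:peel}
Let $r$ be reduced, with $|r|\le2M$ and $\err(r)\lesssim\epsilon\le1$. Let $H_0$ be its set of heavy gaps. There are an integer $0\le\beta\le q-\rk H_0$ and sets $H_0\supset H_1\supset\dots\supset H_{j^*}=\emptyset$ of strictly decreasing rank such that
\[
\|r-r_{H_j}\|_1\lesssim\phi^{\beta+j}(\epsilon)
\]
for $1\le j\le j^*$, and also for $j=0$ if $j^*=0$. In particular $\|r\|_1\lesssim\phi^q(\epsilon)$.
\end{lemma}

\begin{proof}
\emph{Step 1: on a heavy gap, $\int_{I_l}|s_zr|\gtrsim\|A_lz\|\mu_l^k$.} Suppose $A_lz\ne0$, and let $\zeta_j$ be the at most $k-1$ complex roots of \eqref{eq:piece}. Its coefficients are bounded by the absolute leading coefficient times $\prod_j(1+|\zeta_j|)$. Also $|t-\zeta_j|/(1+|\zeta_j|)\ge\min\{1,|t-\zeta_j|\}/(2+T)$ on $[0,T]$. Hence
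\[
|s_z(t)|\gtrsim\|A_lz\|\prod_j\min\{1,|t-\zeta_j|\}\qquad(t\in I_l).
\]
Let $\delta=\mu_l/(16kM)\le T$. The points within $\delta$ of a root have measure at most $k(2\delta+h)$, so the integral of $|r|$ over them is at most $\mu_l/2$. At the other points $|s_z|\gtrsim\|A_lz\|\mu_l^{k-1}$. This proves the claim.

\emph{Step 2: if $H\subset H_0$, $|z|_H=1$ and $\int|s_zr_H|\lesssim x$, then there is $H'\subsetneq H$ with $\rk H'<\rk H$ and $\mu_l\lesssim\phi(x)$ for all $l\in H\setminus H'$.} Nested sets of gaps with equal rank define seminorms on $\Z$ with the same kernel, and these are equivalent. There are finitely many such pairs and they do not depend on $h$. So there is $\gamma\in(0,1]$, free of $h$, such that $|\cdot|_{H'}\ge\gamma|\cdot|_H$ on $\Z$ whenever $H'\subset H$ have equal rank.

Take $H'=\{l\in H:\|A_lz\|<\gamma\}$, which must then have smaller rank. For $l\in H\setminus H'$, Step 1 gives $\mu_l^k\lesssim x$. Since $\mu_l\gtrsim h$, also $h^{k-1}\mu_l\lesssim x$. Thus $\mu_l\lesssim\phi(x)$.

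\emph{Step 3: if $\emptyset\ne H\subset H_0$ and $\|r-r_H\|_1\lesssim x$ with $\epsilon\le x\le1$, then some $H'\subset H$ of smaller rank has $\|r-r_{H'}\|_1\lesssim\phi(x)$.} Let $\Z_H$ be the orthogonal complement in $\Z$ of the kernel of $|\cdot|_H$. Consider the functionals $z\mapsto\int s_z\theta r_H$ on $\Z_H$, for bounded $\theta\ge0$ with $\int\theta|r_H|=1$. They form a nonempty convex set, which omits zero because $r$ is reduced.

Separation in finite dimensions gives a nonzero $z\in\Z_H$ at which all these functionals are nonnegative. This means $s_zr_H\ge0$. Scale $z$ so that $|z|_H=1$, and hence $\|z\|\lesssim1$. Then
\[
\int|s_zr_H|=\int s_zr_H\lesssim\err(r)+\|r-r_H\|_1\lesssim x .
\]
Step 2 and $x\le\phi(x)$ give the claim.

\emph{Step 4: starting the induction.} Let $r_\circ=r-r_{H_0}$, so that $\|r_\circ\|_1\lesssim h$. In view of Step 3, it suffices to find $\beta$ such that either
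\begin{itemize}
\item[(a)] $\|r_\circ\|_1\lesssim\phi^\beta(\epsilon)$, or
\item[(b)] some $H_1\subset H_0$ of smaller rank has $\|r-r_{H_1}\|_1\lesssim\phi^{\beta+1}(\epsilon)$.
\end{itemize}
If $r_\circ=0$, (a) holds with $\beta=0$. Otherwise $h>0$. Let $\beta$ be the increase in rank on $\Z$ when the functionals $z\mapsto s_z(t)$, for $t$ in the support of $r_\circ$, are added to the rows of $(A_l)_{l\in H_0}$. Then $\beta\le q-\rk H_0$.

If $\phi^\beta(\epsilon)\ge h$, (a) holds. So suppose $\phi^\beta(\epsilon)<h$. The inequality $\phi(x)<h$ forces $x<h^k\le h$ and $\phi(x)=x/h^{k-1}$. Applying this repeatedly gives $\phi^\beta(\epsilon)=h^{-(k-1)\beta}\epsilon$.

Since $r$ is reduced and has finite support, (F3) gives $z\in\Z$ with $s_z(t)\operatorname{sign}r(t)\ge1$ wherever $r(t)\ne0$. Put $R=|z|_{H_0}$. The polyhedron
\[
\{\tilde z\in\Z:\ A_l\tilde z=A_lz\text{ for }l\in H_0,\ \ s_{\tilde z}(t)\operatorname{sign}r(t)\ge1\text{ wherever }r_\circ(t)\ne0\}
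\]
contains $z$. By (F3), it contains all solutions in $\R^n$ of a linearly independent system of equations with $k+\rk H_0$ integer rows and $\beta$ rows in $h^{k-1}\mathbb Z^n$. The entries are $\lesssim1$ and the right-hand sides are at most $1+R$ in absolute value. A nonzero maximal minor of this system is an integer multiple of $h^{(k-1)\beta}$. Cramer's rule therefore gives a point $\tilde z$ of the polyhedron with $\|\tilde z\|\lesssim(1+R)h^{-(k-1)\beta}$. Since $s_{\tilde z}=s_z$ on the heavy gaps,
\[
\|r_\circ\|_1+\int|s_zr_{H_0}|\le\int s_{\tilde z}r\lesssim\|\tilde z\|\epsilon\lesssim(1+R)\,\phi^\beta(\epsilon).
\]

If $R\le1$, this gives (a). If $R>1$, apply Step 2 to $z/R$ with $x=\phi^\beta(\epsilon)$. It yields $H_1$ of smaller rank with $\mu_l\lesssim\phi^{\beta+1}(\epsilon)$ on the nonempty set $H_0\setminus H_1$. Any gap $l$ in that set is heavy, so $\|r_\circ\|_1\lesssim h\lesssim\mu_l$. This gives (b).

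The induction takes at most $q$ steps, so the constants stay bounded. The last assertion follows from $\beta+j^*\le q$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:ep}}

\begin{proof}
By \eqref{eq:variation}, $\Gamma(d,X_i,m_{0,P}(X_i))=\psi_i(\Lambda(d))$ for a $1$-Lipschitz function $\psi_i$. By (F1), (F2) and the identity $\Lambda=\int_0^L\1[\Lambda>t]\,dt$,
\[
\E_P\sup_\Pi(\Rbar_P-\tilde R_N)\le\frac2N\E\sup_{\pi}\sum_i\xi_i\Lambda(\pi(X_i))
\le\frac2N\int_0^L\E\sup_\pi\sum_i\xi_i\1[\Lambda(\pi(X_i))>t]\,dt .
\]
Each set $\{\Lambda>t\}$ is empty, all of $\D$, or the intersection of $\D$ with an upper half-line. By Assumption \ref{as:policy} and (F1), the integrand is at most $C\sqrt{VN}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:variation}}

\begin{proof}
Fix $x$ and $w$ and drop them from the notation. Let $\Lambda_0(d)=\sqrt d+\sqrt T-\sqrt{T-d}$. I will split $\D$ into $\lesssim1$ blocks of consecutive treatments, not depending on $x$ or $w$, within each of which
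\[
|\Gamma(d)-\Gamma(d')|\lesssim|\Lambda_0(d)-\Lambda_0(d')|.
\]
Since $\Gamma\lesssim1$, a constant multiple of $\Lambda_0$ plus the block number then satisfies \eqref{eq:variation}. Write $\Delta=|d-d'|$, and note that $\Delta\lesssim|\Lambda_0(d)-\Lambda_0(d')|$.

\emph{Uniformly Lipschitz responses.} On any interval where all $m\in\M(w)$ have Lipschitz constant $\lesssim1$, so do all $v_m$, and hence so does $\Gamma$. This settles Assumption \ref{as:smooth}, and Assumption \ref{as:low} when it includes the Lipschitz condition.

In the other cases, regard $m$ as a function on $[0,T]$. Given $m\in\M(w)$ and $e\in\D$, I construct $\tilde m\in\M(w)$ and $e'\in\D$ with
\begin{equation}\label{eq:transfer}
v_{\tilde m}(e')-v_{\tilde m}(d')\ge v_m(e)-v_m(d)-\eta ,
\end{equation}
which implies $\Gamma(d)\le\Gamma(d')+\eta$.

\emph{Range restriction, with or without monotonicity.} Let $d$ and $d'$ lie between the same consecutive integers, each at distance more than $\Delta$ from both. Put $e'=e+d'-d$ if $e$ lies weakly between $d$ and $d'$, and $e'=e$ otherwise. Then $(d',e')$ is ordered as $(d,e)$ is, relative to each other and to the integers. So there is an increasing bijection $\sigma$ of $[0,T]$ that fixes the integers and has $\sigma(d')=d$ and $\sigma(e')=e$. The function $\tilde m=m\circ\sigma$ satisfies \eqref{eq:transfer} with $\eta=4\Delta$.

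Chaining small steps shows that $\Gamma$ is $4$-Lipschitz on each block $\D\cap(j+h,j+1-h)$, $j$ an integer. The at most $3(T+1)$ remaining treatments are blocks by themselves.

\emph{Convexity, with or without monotonicity.} Concavity reduces to this case on replacing $(m,b)$ by $(-m,-b)$. The slopes of $m$ at $t$ lie in $[-2/t,\,2/(T-t)]$, so the first case covers the block $(1/16,T-1/16)$. Take $\{0\}$ and $\{T\}$ as blocks. By reflection, it remains to treat $(0,1/16]$.

Let $d\ne d'$ lie in this block, with $\theta=d/d'\in[1/2,2]$. By linear interpolation on $\D_0\cup\{0,T,d,e\}$, we may take $m$ to be piecewise linear. For $R\ge8$ define
\[
g(t)=\int_t^T(-m'(s)-R)_+\,ds,\qquad \ell=m-g,\qquad \tilde m(t)=\ell(t)+g(\theta t),
\]
where the integral is Lebesgue's and $g=0$ beyond $T$. The function $g$ is nonnegative, nonincreasing, convex, and zero on $[2/R,\infty)$. The function $\ell$ has slope $\max\{m',-R\}$. So $\ell$ is convex, $R$-Lipschitz on $[0,3/4]$, and at least $\min m$.

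Thus $\tilde m$ is convex, is at least $\underline y$, and equals $m$ at $0$ and on $[4/R,T]$. It therefore matches $w$ at the arms, and it is at most $\overline y$ by convexity. If $m$ is nonincreasing so is $\tilde m$, and if $m$ is nondecreasing then $\tilde m=m$. Hence $\tilde m\in\M(w)$. Moreover $|\tilde m(d')-m(d)|=|\ell(d')-\ell(d)|\le R\Delta$.

If $e\ge\sqrt d$, take $R=4/\sqrt d$ and $e'=e$, so that $\tilde m(e')=m(e)$. If $e<\sqrt d$, take $R=8$ and let $e'$ be $e/\theta$ rounded to $\D$, downward if $b(e)\ge0$ and upward otherwise. Then
\[
b(e)g(\theta e')\ge b(e)g(e),\qquad e'\le3/4,\qquad |e'-e|\le e\Delta/d+h\le2\Delta/\sqrt d,
\]
so $v_{\tilde m}(e')\ge v_m(e)-10|e'-e|$. In both cases \eqref{eq:transfer} holds with $\eta\lesssim\Delta/\sqrt d\lesssim|\sqrt d-\sqrt{d'}|$. The roles of $d$ and $d'$ can be exchanged. Any two treatments in the block are joined by an increasing chain of treatments with consecutive ratios at most two, and summing along it completes the proof.
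\end{proof}

\subsection{Proof of Lemma \ref{lem:stable}}

\begin{proof}
\emph{Low-order restrictions.} Suppose first that neither convexity nor concavity is imposed. Take any $u\in\M(w')$ and set $\tilde m=\min\{\max\{u,m-\epsilon\},m+\epsilon\}$. This function lies between $m$ and $u$, inherits monotonicity and the Lipschitz bound, equals $w'$ at the arms, and is within $\epsilon$ of $m$.

Now suppose convexity is imposed; concavity is symmetric. As above, take $m$ piecewise linear without changing it at $d$, $e$ or the arms. Let $\Sigma_i(w)$ be the set of slopes $s$ that obey any monotonicity and Lipschitz restrictions, and for which the line $w_i+s(t-a_i)$ is at most $w_j$ at each $a_j$ and at most $\overline y$ at $0$ and $T$. This interval is nonempty, because it contains the one-sided slopes at $a_i$ of any piecewise linear member of $\M(w)$. Distinct integers differ by at least one, so its finite endpoints move by at most $2\epsilon$ when $w$ is replaced by $w'$.

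Choose a slope in $\Sigma_i(w')$ within $2\epsilon$ of a one-sided slope of $m$ at $a_i$, and let $\ell_i$ be the line through $(a_i,w_i')$ with that slope. Then $\ell_i\le m+(1+2T)\epsilon$ on $[0,T]$. The function
\[
\tilde m=\max\{m-\epsilon,\ \underline y,\ \ell_1,\dots,\ell_{J_0}\}
\]
satisfies all the restrictions, equals $w'$ at the arms, and is within $(1+2T)\epsilon$ of $m$.

\emph{Smoothness.} Write $m=p+\K f$ with $|f|\le M$. The functions $\tilde f$ with $|\tilde f|\le M$ and $\int s_z\tilde f=z\cdot w'$ for all $z\in\Z$ form a nonempty closed convex subset of $L^2$. Let $\tilde f$ be its closest point to $f$, and put $r=\tilde f-f$. Then $|r|\le2M$, and $\err(r)\lesssim\epsilon$ by \eqref{eq:moments}.

This $r$ is reduced. Otherwise there would be $0\le\theta\le1$ with $\err(\theta r)=0$ and $\theta r\ne0$, and $f+(1-\theta)r$ would be a strictly closer point of the same set. By \eqref{eq:moments}, there is $\tilde m=\tilde p+\K\tilde f$ in $\M(w')$. By \eqref{eq:lagrange} and Lemma \ref{lem:peel},
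\[
\|\tilde m-m\|\lesssim\epsilon+\|r\|_1\lesssim\phi^q(\epsilon).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
Take expectations in \eqref{eq:decomp}. Lemma \ref{lem:ep} bounds the first term, and the second has mean zero. By \eqref{eq:subadd} with $\epsilon=\rho_N^{-1}$ and Assumption \ref{as:first}, the third has mean at most $2\omega(\rho_N^{-1})$. Taking the supremum over $\pi$ proves (i).

Lemma \ref{lem:stable} gives $\omega(\epsilon)\lesssim\epsilon$ under Assumption \ref{as:low} and $\omega(\epsilon)\lesssim\phi^q(\epsilon)$ under Assumption \ref{as:smooth}. Together with Lemma \ref{lem:variation}, this proves (ii) and (iii).
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

\subsection{Reductions to testing}\label{app:reductions}

Any distribution of $X$ and any $\W$-valued function $m_0$ with finite range define a simple experiment. To complete it, choose a member of $\M(m_0(x))$ for each value of $m_0$ and use it as the potential outcome at the new treatments. The arguments below use the standard methods of Le Cam and Assouad (Tsybakov, 2009, Chapter 2).

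\begin{lemma}\label{lem:testing}
Let $b$ and $c$ be free of $x$, let $V\le N$, and put $\epsilon=\rho_N^{-1}\le1$. Then:
\begin{enumerate}
\item[(a)] $12\,\Risk\ge|G(w)|\sqrt{V/N}$ for every contrast $G$ and every $w\in\W$;
\item[(b)] $16\,\Risk\ge\nu\epsilon$;
\item[(c)] $16\,\Risk\ge\frac12r_0\,\omega(\epsilon)-\omega(2)\epsilon$ if $\W$ contains a closed ball of radius $r_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G$ be the contrast between treatments $d$ and $d'$.

(a) Let $m_0\equiv w$, so that the first stage can be exact. Take $2V$ covariate values labelled $(l,s)$, with $1\le l\le V$ and $s=\pm1$. For $\tau\in\{-1,1\}^V$, let $P_\tau$ give $(l,s)$ probability $(1+\gamma s\tau_l)/(2V)$, where $\gamma=\frac13\sqrt{V/N}$. Let $\Pi$ consist of the $2^V$ policies that assign $d$ to one member of each pair and $d'$ to the other. It satisfies Assumption \ref{as:policy} by its cardinality.

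A wrong choice in one pair costs $|G(w)|\gamma/V$. If two vectors $\tau$ differ in one coordinate, the Kullback--Leibler divergence between the samples is $(N\gamma/V)\log\frac{1+\gamma}{1-\gamma}\le3N\gamma^2/V=1/3$. By Pinsker's inequality their total variation distance is below $1/2$. Under a uniform $\tau$, each pair is therefore decided wrongly with probability at least $1/4$, which proves (a).

For (b) and (c), I first show the following. Let $\lambda_1,\lambda_2$ be finitely supported distributions on $\W$ with the same mean. Suppose that $\int\|w-w^\circ\|\,d\lambda_j<\epsilon$ for $j=1,2$ and some $w^\circ\in\W$. Then
\begin{equation}\label{eq:mixture}
4\,\Risk\ge|\Delta|,\qquad\text{where }\Delta=\int G\,d(\lambda_1-\lambda_2).
\end{equation}

Let $X$ be uniform on $[0,1]$. Let $\pi_1$ assign $d$ on the left half and $d'$ on the right, let $\pi_2$ do the reverse, and take $\Pi=\{\pi_1,\pi_2\}$. Let $\mathcal P$ be the class of simple experiments with this covariate distribution that satisfy Assumption \ref{as:dgp} and $\E\|m_0(X)-w^\circ\|\le\epsilon$. Assumption \ref{as:first} holds with $\hat m_0\equiv w^\circ$.

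Cut each half into $n'$ equal cells and draw a constant value of $m_0$ independently in each. The first prior draws from $\lambda_1$ on the left and $\lambda_2$ on the right, and the second does the reverse. Let $n'\to\infty$ with $N$ fixed. Under each prior, $P\in\mathcal P$ with probability tending to one. Also $\Rbar_P(\pi_1)-\Rbar_P(\pi_2)$ tends in probability to $\Delta/2$ under the first prior and to $-\Delta/2$ under the second.

With probability tending to one, no cell is sampled twice. On that event the data have the same law under both priors, because $Y$ is binary and the $\lambda_j$ have equal means. Averaged over the two priors, any rule therefore picks the worse policy with probability at least $1/2-o(1)$. This proves \eqref{eq:mixture}.

(b) For $w,w'\in\W$ with midpoint $w^\circ$, apply \eqref{eq:mixture} to $\lambda_1=\delta_{w^\circ}$ and $\lambda_2=(1-\frac\epsilon2)\delta_{w^\circ}+\frac\epsilon4(\delta_w+\delta_{w'})$.

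(c) Let the ball have center $\bar w$, and note that $r_0\le1$. Put $\eta=\epsilon/4$ and take $w,w'\in\W$ with $\|w-w'\|\le r_0\eta$. Then $w''=\bar w+(1-\eta)(w-w')/\eta$ lies in the ball. The distributions
\[
\lambda_1=(1-\eta)\delta_w+\eta\delta_{\bar w},\qquad \lambda_2=(1-\eta)\delta_{w'}+\eta\delta_{w''}
\]
have the same mean, and their mean distance from $w^\circ=w$ is at most $3\eta<\epsilon$. Taking the supremum over $G,w,w'$ in \eqref{eq:mixture} gives $4\Risk\ge\frac34\omega(r_0\eta)-\eta\,\omega(2)$. By \eqref{eq:subadd}, $\omega(r_0\eta)\ge r_0\omega(\epsilon)/5$, and (c) follows.
\end{proof}

The construction in (a) also explains Assumption \ref{as:policy}. On a grid with $J\le N$, take $b=0$ and $c(d)=d/T$. Use $\asymp J$ pairs of covariate values, and give each pair its own two treatments, one in $[0,T/3]$ and one in $[2T/3,T]$. Each class $\{\pi^{-1}(\{d\}):\pi\in\Pi\}$ then has VC dimension at most one, yet the same argument gives excess regret $\gtrsim\sqrt{J/N}$.

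\subsection{A least favorable response}

Let Assumptions \ref{as:design} and \ref{as:smooth} hold with $MT^k\le1/2$, and use the notation of Appendix \ref{app:intermediate}. I treat two cases together.
\begin{itemize}
\item \emph{Extrapolation:} $a_n<T$. Put $q^*=q$ and $d^*=T$.
\item \emph{Interpolation:} $a_n=T$, $q\ge2$ and $h\le1/2$. Put $q^*=q-1$ and choose $d^*\in\D\cap[T-\frac23,T-\frac13]$.
\end{itemize}
In both cases $d^*\ge a_{k+q^*}+1/3$. Let $\underline m(w)$ and $\overline m(w)$ be the infimum and supremum of $m(d^*)$ over $\M(w)$.

\begin{lemma}\label{lem:cascade}
For every $\epsilon\in(0,1]$ there are $w,w'\in\W\cap[-\frac12,\frac12]^n$ with $\|w-w'\|\le\epsilon$ and $\underline m(w)-\underline m(w')\gtrsim\phi^{q^*}(\epsilon)$.
\end{lemma}

\begin{proof}
Adding a constant preserves $\mathcal S$, so $w=0$ and $w'=-(\epsilon/2)(1,\dots,1)$ give a difference of $\epsilon/2$. This suffices if $q^*=0$ or if $h$ exceeds a fixed positive constant. If $\epsilon$ exceeds a fixed constant $\epsilon_0$, the pair constructed for $\epsilon_0$ suffices, by concavity of $\phi^{q^*}$. So let $q^*\ge1$, and let $h$ and $\epsilon$ be sufficiently small.

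\emph{Step 1: a response that attains the lower bound.} Put $t_j=a_{k+j}-kh$ for $1\le j\le q^*$, and
\[
E_1=[a_1,t_1],\qquad E_j=(t_{j-1},t_j]\quad(2\le j\le q^*),\qquad E_{q^*+1}=(t_{q^*},d^*).
\]
Let $f^*=(-1)^{q^*-j}M$ on $E_j$ and $f^*=0$ elsewhere. Set $m^*=\K f^*$ and $w=Fm^*$. Note that $|\K f|\le MT^k\le1/2$ whenever $|f|\le M$.

For $j\le q^*$, let $B_j(t)$ be the divided difference of $\kappa(\cdot-t)$ at $a_j,\dots,a_{j+k}$. It equals $s_z$ for some $z\in\Z$. It is positive on $[a_j,t_j]$ and zero elsewhere, up to null sets. For $h=0$ this is the positivity of B-splines.

For $h>0$, inserting a point strictly between the end nodes writes a $k$th divided difference as a convex combination, with positive weights, of those on the two resulting sets of $k+1$ consecutive nodes (see de Boor, 2005). Insert all missing grid points in turn. This gives a combination with positive weights of the divided differences at $t',t'+h,\dots,t'+kh$, for all grid points $t'\in[a_j,t_j]$. Applied to $\kappa(\cdot-t)$, these equal $\1[t'=t]/(h\,k!)$.

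Now let $m=p+\K f\in\M(w)$ with $|f|\le M$. By \eqref{eq:moments}, $\int B_j(f-f^*)=0$. If $f=f^*$ on $E_1,\dots,E_{j-1}$, this integral reduces to $E_j$, where $B_j>0$ and $f-f^*$ has one sign. By induction, $f=f^*$ on $[a_1,t_{q^*}]$. Hence for $d\in[a_1,d^*]$,
\[
m(d)-m^*(d)=\tilde p(d)+\int_{E_{q^*+1}}\kappa(d-t)(f(t)+M),
\]
where $\tilde p$ has degree less than $k$ and includes the contribution of $t<a_1$. The left side and the integral vanish at $a_1,\dots,a_{k+q^*}$, so $\tilde p=0$. The integral is nonnegative, so $\underline m(w)=m^*(d^*)$.

\emph{Step 2: the perturbation.} For small $x>0$ put $\delta=(k!\,x/M)^{1/k}$. Since $\kappa(kh+y)\ge(y+h)^{k-1}/(k-1)!$ for $y\ge0$, the integral of $\kappa(a_{k+j}-t)$ over $[t_j-\delta,t_j]$ is at least $\delta^k/k!=x/M$. So there is a function $\chi_{j,x}$, equal to a constant in $[0,M]$ on this window and zero elsewhere, with $\K\chi_{j,x}(a_{k+j})=x$. It satisfies
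\begin{equation}\label{eq:mass}
\phi(x)\lesssim\frac{x}{(\delta+kh)^{k-1}}\le\|\chi_{j,x}\|_1\lesssim x^{1/k}+h .
\end{equation}
Starting from $x_1=\epsilon$, define recursively
\[
r_j=-(-1)^{q^*-j}\chi_{j,x_j},\qquad g_j=\K(r_1+\dots+r_j),\qquad x_{j+1}=|g_j(a_{k+j+1})|\quad(j<q^*).
\]
Write $\alpha_j=\|r_j\|_1$. By \eqref{eq:mass}, every $x_j$ and $\alpha_j$ tends to zero as $(\epsilon,h)\to0$. So the $j$th window lies in $E_j$ and to the right of $a_{k+j-1}$.

I claim that $\alpha_1+\dots+\alpha_{j-1}=o(\alpha_j)$ as $(\epsilon,h)\to0$. This is trivial for $j=1$. Suppose it holds for $j$. For $d\ge a_{k+j}+1/3$ we have $\kappa(d-t)\asymp1$ on the first $j$ windows. Therefore
\begin{equation}\label{eq:sign}
g_j(d)\text{ has the sign of }r_j\text{ and }|g_j(d)|\asymp\alpha_j\qquad(d\ge a_{k+j}+1/3).
\end{equation}
If $j<q^*$, then $x_{j+1}\asymp\alpha_j$, and \eqref{eq:mass} gives $\alpha_{j+1}\gtrsim\phi(\alpha_j)$. Since $\phi(x)/x\to\infty$ as $(x,h)\to0$, the claim holds for $j+1$. The same induction gives $\alpha_j\gtrsim\phi^j(\epsilon)$.

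The signs of the $r_j$ alternate, so \eqref{eq:sign} and the choice of $x_{j+1}$ give $g_{j+1}(a_{k+j+1})=0$. Later windows do not affect earlier arms. Let $r=\sum_jr_j$. Among $a_1,\dots,a_{k+q^*}$, the function $\K r$ then vanishes except at $a_{k+1}$, where its absolute value is $\epsilon$. Because $r_{q^*}\le0$, \eqref{eq:sign} gives $-\K r(d^*)\gtrsim\phi^{q^*}(\epsilon)$. Because $r_j$ and $f^*$ have opposite signs on $E_j$, $|f^*+r|\le M$.

In the interpolation case there is one more arm, $T$. Add a constant to $r$ on $[d^*,T)$ to make $\K r(T)=0$. For small $h$ the integral of $\kappa(T-t)$ over this interval is $\gtrsim1$, so the constant has size $\lesssim\alpha_{q^*}$, which tends to zero. As $f^*=0$ there, $|f^*+r|\le M$ still holds. The values of $\K r$ at treatments up to $d^*$ are unchanged.

In both cases, take $w'=F(m^*+\K r)$. Then $\|w-w'\|\le\epsilon$ and $\underline m(w')\le m^*(d^*)+\K r(d^*)$, which proves the lemma.
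\end{proof}

\subsection{Proofs of Theorem \ref{thm:lower} and Corollary \ref{cor:fixed}}\label{app:lowerproofs}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The upper bounds are those of Theorem \ref{thm:upper}.

(i) Multiply Lemma \ref{lem:testing}(b) by $\omega(2)/\nu$ and add it to Lemma \ref{lem:testing}(c).

(ii) Treatments $0$ and $1$ belong to every $\D$. Let $G=\Gamma(0,\cdot)-\Gamma(1,\cdot)$ and $w_y=(1,y,y,y)$. Every $m\in\M(w_y)$ equals $y$ on $[3,7]$. For $y\ge1/2$ the best price is always $7$ and the smallest possible value of $m(1)$ is $y$, so $7G(w_y)=y$.

For $y=0$, the response $(1-d/3)_+$ shows that $7\Gamma(0,w_0)\ge2/3$. For any $m\in\M(w_0)$, convexity gives
\[
e\,m(e)-m(1)\le e(1-e)\quad(e\le1),\qquad e\,m(e)-m(1)\le m(1)\Big(\frac{e(3-e)}2-1\Big)\quad(1\le e\le3),
\]
and the left side is nonpositive for $e\ge3$. Hence $7\Gamma(1,w_0)\le1/4$ and $7G(w_0)\ge5/12$. It follows that $\nu\ge G(w_0)+G(w_1)-2G(w_{1/2})\ge5/84$ and $G(w_1)=1/7$, for every $J$. Apply Lemma \ref{lem:testing}(a) and (b).

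(iii) By the reflection $d\mapsto T-d$, we may assume the extrapolation case. Recall that responses in the identified sets are bounded by $B$ and are $B$-Lipschitz. For $|c_0|\le B$ let
\[
b(e)=(1-3|e-d^*|)_+,\qquad c(e)=b(e)\,(c_0+B|e-d^*|).
\]
After division by a constant $\lesssim1$, which I suppress, this utility satisfies Assumption \ref{as:design}. We have $v_m(a_1)=0$, $v_m(d^*)=m(d^*)-c_0$, and $v_m(e)\le b(e)(m(d^*)-c_0)$. Hence $\sup_ev_m(e)=(m(d^*)-c_0)_+$, and the contrast between $a_1$ and $d^*$ is
\[
G(w)=(\overline m(w)-c_0)_+-(c_0-\underline m(w))_+ .
\]

Polynomials of degree at most $n$ with small enough coefficients belong to $\mathcal S$ for every $h$, because $\partial_h^kp$ is an average of $p^{(k)}$. So $\W$ contains a ball of radius $r_0\gtrsim1$. Multiples of $\prod_i(d-a_i)$ show that $\gamma:=\overline m(0)=-\underline m(0)\gtrsim1$.

With $c_0=B$ we get $G=\underline m-B$, so Lemma \ref{lem:cascade} gives $\omega(\epsilon)\gtrsim\phi^{q^*}(\epsilon)$. By Lemma \ref{lem:testing}(c),
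\[
\sup_{b,c}\Risk+\rho_N^{-1}\gtrsim\phi^{q^*}(\rho_N^{-1}).
\]
With $c_0=\gamma$ we get $G(t,\dots,t)=t_+-(2\gamma-t)_+$ for $|t|\le1$. Thus $|G(0)|=2\gamma$ and $\nu\ge\min\{1,2\gamma\}$. By Lemma \ref{lem:testing}(a) and (b), $\sup_{b,c}\Risk\gtrsim\sqrt{V/N}+\rho_N^{-1}$. The two inequalities together prove (iii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fixed}]
Use the utility above with $c_0=B$. The two policies assign $d^*$ to one covariate value and $a_1$ to the other. Sample means by arm and covariate value, moved into $\W$, have expected error $\lesssim N^{-1/2}$. So Theorem \ref{thm:upper}(iii) gives the upper bound.

For the lower bound, take $w,w'$ from Lemma \ref{lem:cascade} with $\epsilon=N^{-1/2}/4$. Compare the experiments in which $(m_0(0),m_0(1))$ equals $(w,w')$ and $(w',w)$. They have different optimal policies, and a wrong choice costs $|G(w)-G(w')|/2\gtrsim\phi^{q^*}(N^{-1/2})$. All means lie in $[-\frac12,\frac12]$, so the Kullback--Leibler divergence between the samples is at most $\frac43N\epsilon^2=1/12$. Any rule therefore errs with probability at least $1/4$ in one of the two experiments.
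\end{proof}

\section{Extensions of theoretical results}

\subsection{New treatments within the experimental range}

\begin{proposition}\label{prop:within}
Let Assumptions \ref{as:design} and \ref{as:smooth} hold with $a_1=0$, $a_{J_0}=T$ and $q\ge2$. Then Theorem \ref{thm:upper}(iii) also holds with $\phi^{q-1}(\rho_N^{-1})+h$ in place of $\phi^q(\rho_N^{-1})$. If $h\le1/2$ and $MT^k\le1/2$, the lower bounds in Theorem \ref{thm:lower}(iii) and Corollary \ref{cor:fixed} hold with $q-1$ in place of $q$.
\end{proposition}

The bounds match whenever $h\le\phi^{q-1}(\rho_N^{-1})$, and in particular for a continuum. On coarser grids the first-stage term lies between the orders $J^{(k-1)(q-1)}\rho_N^{-1}$ and $J^{(k-1)q}\rho_N^{-1}$, and I do not determine it exactly.

\begin{proof}
The lower bounds are the interpolation case of Lemma \ref{lem:cascade}, to which the arguments of Appendix \ref{app:lowerproofs} apply unchanged.

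For the upper bound, take $r$ and $\tilde m$ from the proof of Lemma \ref{lem:stable}, and put $x=\phi^{q-1}(\epsilon)+h$. Let $H=H_j$ be the first set in Lemma \ref{lem:peel} with rank at most one. If $j=0$, then $\|r-r_H\|_1\lesssim h$. Otherwise $j\le\rk H_0-1$, so $\beta+j\le q-1$. In either case $\|r-r_H\|_1\lesssim x$ and $\err(r_H)\lesssim x$. By \eqref{eq:lagrange}, it suffices to show that $\K r_H$ is within $\lesssim x$ of a polynomial of degree less than $k$.

The kernel of $A_l$ in $\Z$ consists of the vectors whose first $l$ and last $n-l$ coordinates separately annihilate polynomials of degree less than $k$. Its dimension is $(l-k)_++(n-l-k)_+$, so gap $l$ has rank $\min\{k,l,n-l,q\}$. The first and last gaps together have rank two, since their common kernel is $\{z\in\Z:z_1=z_n=0\}$. Hence $H$ is empty or consists of one of these two gaps.

On the last gap, $s_z(t)=z_n\kappa(T-t)$. A reduced function supported there has one sign, since otherwise multiples of its positive and negative parts would cancel. Thus
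\[
\|\K r_H\|\le\int\kappa(T-t)|r_H|\lesssim\err(r_H).
\]
On the first gap, $s_z(t)=-z_1Q(-t)$, and $Q(-t)$ has one sign. In the same way, $\int|Q(-t)r_H|\lesssim\err(r_H)$. For $d\ge0$ we have $|\kappa(d-t)-Q(d-t)|\le|Q(-t)|$. So $\K r_H$ is within $\lesssim x$ of the polynomial $d\mapsto\int Q(d-t)r_H(t)$.

Therefore $\omega(\epsilon)\lesssim x$, and Theorem \ref{thm:upper}(i) with Lemma \ref{lem:variation} completes the proof.
\end{proof}

\subsection{Means away from the boundary}

\begin{proposition}\label{prop:slack}
In the setting of Theorem \ref{thm:upper}(iii), suppose that for some $\sigma\in(0,1]$ and every $P\in\mathcal P$, the closed ball of radius $\sigma$ around $m_{0,P}(X)$ lies in $\W$ almost surely. Then for every $J\le\infty$,
\[
\sup_{P\in\mathcal P}\mathcal E_P(\hat\pi)\lesssim\sqrt{V/N}+\frac{\phi^q(\sigma)}\sigma\,\rho_N^{-1}.
\]
\end{proposition}

\begin{proof}
Fix $d,e,x$ and let $U(w)=\sup_{m\in\M(w)}[v_m(e,x)-v_m(d,x)]$. This function is concave on $\W$. By Lemma \ref{lem:stable}, it changes by $\lesssim\phi^q(\sigma)$ over distances at most $\sigma$.

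Let the ball of radius $\sigma$ around $w$ lie in $\W$, and let $w'\in\W$ with $t=\|w'-w\|>0$. If $t\le\sigma$, put $y=\sigma(w'-w)/t$. Concavity gives
\[
\frac t\sigma[U(w+y)-U(w)]\le U(w')-U(w)\le\frac t\sigma[U(w)-U(w-y)].
\]
If $t>\sigma$, subdivide the segment from $w$ to $w'$. In both cases $|U(w')-U(w)|\lesssim t\,\phi^q(\sigma)/\sigma$. The same bound passes to $\Gamma$ and to every contrast. Using it for the last term of \eqref{eq:decomp} proves the result.
\end{proof}

\end{document}
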